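# Notes on the Worst-case Efficiency of Gradient Descent on Polynomials in $\mathbb R^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent can need exponential time to pass a chain of saddle points, and Zuo [12] showed that two variables are enough. That example is assembled from pieces and is not twice differentiable. We determine when it can be improved to a polynomial. For a constant step size it can: we construct bivariate polynomials of degree and bit size $n^{O(1)}$, with bounded derivatives on the region of interest, that require $2^{\Omega(n)}$ iterations. For slightly random step sizes it cannot. On every bivariate polynomial with rational coefficients, randomly initialized gradient descent then reaches an approximate second-order stationary point, or leaves the region, in polynomial time. No noise is added to the iterates, no assumption is made on the critical points, and the step sizes may vary by an exponentially small amount. We also show that this guarantee fails with three variables, and that its dependence on the bit size is necessary.

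## 1 Introduction

Gradient descent from a random starting point avoids strict saddle points almost surely, but it may be very slow in doing so. The known slow examples share one mechanism. While the iterates wait near a saddle point, they are squeezed toward the curve along which they will leave. If that curve runs exactly into another saddle point, the next wait is longer by a constant factor.

Such examples are built by gluing local formulas with splines, so each connection can be designed independently of the rest of the function. An objective given by a single formula has no such freedom. This matters most in the plane, where an invariant line separates the domain.

We therefore ask whether a polynomial in two variables can be exponentially hard for gradient descent. It can if the step size is constant. If the step sizes are even slightly random, it cannot, unless its coefficients have exponentially many bits.

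### 1.1 Related Work

Lee et al. [10] proved almost sure avoidance of strict saddle points. Muşat and Boumal [11] treat varying step sizes, and Dixit et al. [4] estimate the exit time from one saddle point. Polynomial-time guarantees hold when noise is added to the iterates [7, 9].

The chain mechanism is due to Du et al. [5], who use $d$ saddle points in $\mathbb R^d$. The closest work is by Zuo [12], who places the chain on a staircase in $\mathbb R^2$ and leaves open the construction of examples with well-defined Hessians. All our lower bounds use the chain mechanism, and Section 3.4 adapts Zuo's staircase.

Our upper bound borrows two ideas: the points that stay long near a saddle point form a thin set [9], and small sets can be pulled back through the gradient map [10]. Chen, Li and Lu [3] use random step sizes to prove asymptotic saddle avoidance for randomized coordinate descent. In dynamical systems, it is known that discretization can break connecting orbits [6] and that random flow times can create densities [1]. We know of no earlier polynomial-time guarantee for general bivariate polynomials without added noise.

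### 1.2 Summary of Results

Theorem 1 gives the hard polynomial for a constant step size. Theorem 2, our main result, gives the polynomial bound for random step sizes. Theorem 3 shows that this bound needs both the plane and short coefficients.

Section 2 describes the results and the ideas behind them. Section 3 contains the proofs.

## 2 Main Result and Proof Idea

Let $\Omega$ be a compact convex set inside the ball of radius $R\ge1$ about the origin, and let $\Omega^+$ be its closed $\frac14$-neighborhood. We call $f$ *$L$-smooth on $\Omega$*, where $L\ge1$, if its derivatives of orders one, two and three have operator norm at most $L$ on $\Omega^+$. We study
$$z_{t+1}=z_t-\eta_t\nabla f(z_t),\qquad 0<\eta_t\le\eta:=\frac1{4L},$$
in exact arithmetic. Smaller values of $\eta$ are covered by enlarging $L$.

A polynomial has *bit size* at most $B\ge1$ if it equals $\hat f/N$, where the positive integer $N$ and the integer coefficients of $\hat f$ are at most $2^B$ in absolute value. The letters $c,C$ denote positive absolute constants.

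**Definition 1.** Let $0<\varepsilon\le1$. A point $z$ is *$\varepsilon$-second-order stationary* if $|\nabla f(z)|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(z))\ge-\varepsilon$. The *escape time* $\tau$ is the first $t$ at which $z_t$ is such a point or lies outside $\Omega$.

If $\Omega$ contains the sublevel set $\{f\le f(z_0)\}$, the iterates never leave it.

Our main result concerns independent step sizes, uniform on $[(1-\sigma)\eta,\eta]$. For every $L$-smooth bivariate polynomial of degree $D$ and bit size $B$, and every initial density bounded by $M\ge1$, with probability at least $1-\delta$,
$$\tau\le C R^2(L/\varepsilon)^{23}D^5\Big(B+\log\frac{M}{\sigma\delta}\Big).\tag{1}$$
We complement this with three examples. In each, $L$ and $\varepsilon$ are constants, $R=O(n)$, and $D=n^{O(1)}$.

| Variables | Bit size | Step sizes | Escape time |
|---|---|---|---|
| 2 | $n^{O(1)}$ | constant, equal to $\eta$ | $2^{\Omega(n)}$ |
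| 2 | $O(2^n)$ | any sequence in $(0,\eta]$ | $\Omega(2^n)$ |
| 3 | $n^{O(1)}$ | any sequence in $(0,\eta]$ | $\Omega(2^n)$ |

### 2.1 High-level Construction of the Hard Polynomial

**Step 1. Replacing the staircase by arches.** Consecutive parabolas $y=-(x-2k)^2/2$ meet at right angles. We put a saddle point at each such crossing. The iterates will travel just above the upper envelope of the parabolas.

**Step 2. Making the parabolas invariant.** We prescribe the gradient along each parabola so that a step of size exactly $\eta$ lands on the same parabola. Hermite interpolation gives a polynomial with this gradient.

**Step 3. Bounding the derivatives.** A polynomial partition of unity removes the large derivatives created by interpolation, without changing the gradient on the parabolas.

The saddle points have Hessian eigenvalues $\pm\lambda$, whereas [12] assumes that the positive eigenvalue dominates. Here the slowdown comes from the inequality $(1-\eta\lambda)(1+\eta\lambda)<1$.

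### 2.2 Polynomial Time with Random Step Sizes

Call a line *invariant* if $\nabla f$ is parallel to it at each of its points.

Two random steps from $z$ spread the iterate over a two-dimensional set, unless the line through $z$ in the gradient direction is nearly invariant. Such spreading erases all earlier squeezing. Near a nondegenerate saddle point of a polynomial with short coefficients, a nearly invariant line is close to an exactly invariant one. Squeezing can therefore be carried through a saddle point only if both its incoming and its outgoing line are invariant.

These two lines are perpendicular, because they are eigendirections of the Hessian. The iterates cannot cross either of them. Since a convex polygon has at most four right angles, a trajectory meets at most four such saddle points.

## 3 Proofs

### 3.1 Detailed Construction

Let $n\ge6$, $z=(x,y)$ and $\Omega=[0,2n]\times[-\frac34,\frac14]$. For $0\le k\le n$ put
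$$P_k=y+\tfrac12(x-2k)^2,\qquad \Gamma_k=\{P_k=0\}.$$
We first choose the horizontal speed $v$ along the parabolas.

**Lemma 1.** There are an absolute constant $\lambda>0$ and an even rational polynomial $v$ of degree and bit size $n^{O(1)}$ such that, with $A(s)=\int_0^s(1+\xi^2)v(\xi)\,d\xi$:

(a) $v(\pm1)=0$, $v'(\pm1)=\mp\lambda$, $v(s)\ge1-s^2$ on $[-1,1]$, and $|v|\le C$ on the complex disc $|s|\le2.8$;

(b) $v(m)=v'(m)=0$ and $A(m)=mA(1)$ for all integers $2\le m\le n$.

*Proof.* Let $v_*=(1-s^2)(4-s^2)^2(1-\alpha s^{2j})$, with associated integral $A_*$. The number $A_*(2)-2A_*(1)$ is an affine function of $\alpha$ with rational coefficients. It is negative at $\alpha=0$, and positive at $\alpha=\frac12$ for a large fixed $j$. Let $\alpha\in(0,\frac12)$ be its root. Then $v_*\ge4(1-s^2)$ on $[-1,1]$, and (b) holds for $m=2$. Put $\lambda=v_*'(-1)$.

For even $N$ set
$$A=A_*+(s^2+1)^2(s^2-1)^3(s^2-4)^3(s/3)^N\,p(s).$$
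Here $p$ is the Hermite interpolant, of degree less than $6n$, that gives $(A,A',A'')=(mA_*(1),0,0)$ at every integer $m$ with $3\le|m|\le n$. By symmetry $p$ is odd. The correction preserves $A,A',A''$ at $\pm1,\pm2$, and it preserves $A'(\pm i)=0$. Hence $v=A'/(1+s^2)$ is an even polynomial satisfying (b) and the equalities in (a).

Since $|s/3|\ge1$ at the nodes, the interpolation data for $p$ are at most $N^2n^{O(1)}$. So on $|s|\le2.9$,
$$|A-A_*|\le N^2\,2^{n^{O(1)}}(2.9/3)^N.$$
For a suitable $N=n^{O(1)}$, Cauchy's estimate and the maximum principle bound the polynomial $(v-v_*)/(1-s^2)$ by $1$ on $|s|\le2.8$. This gives the inequalities in (a). ∎

For now let $\eta\in(0,1]$ be any rational number. On $\Gamma_k$, with $s=x-2k$, prescribe
$$f=-2kA(1)-A(s)-\frac\eta2\int_0^s\xi v(\xi)^2d\xi,\qquad \partial_yf=sv(s)+\frac\eta2v(s)^2.\tag{2}$$
Differentiation along $\Gamma_k$ gives $\partial_xf=-v(s)$. A step of size $\eta$ therefore maps $\Gamma_k$ into itself by $s\mapsto s+\eta v(s)$.

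For $J\subseteq\{0,\dots,n\}$, let $f_J$ be the Hermite interpolant in $y$ of the data (2) for $k\in J$. It has degree less than $2|J|$ in $y$, with coefficients in $\mathbb Q(x)$. Write $f_k=f_{\{k,k+1\}}$ and $f_{\rm all}=f_{\{0,\dots,n\}}$.

**Lemma 2.** Each $f_J$ is a polynomial of degree $n^{O(1)}$ with coefficients at most $2^{n^{O(1)}}$. The function $f_k+2kA(1)$ has $C^3$ norm at most $C$ on
$$V_k=\{|x-2k-1|\le\tfrac32,\ |y|\le1\}.$$
These bounds are uniform in $\eta$. For fixed $\eta$, the bit size of $f_J$ is $n^{O(1)}$.

*Proof.* Poles can occur only where interpolation nodes collide. The curves $\Gamma_k$ and $\Gamma_{k+m}$ meet only at one point $q$, above $x_*=2k+m$, where their parameters are $m$ and $-m$. The two values prescribed at $q$ agree, because $A(m)=mA(1)$ and the integral in (2) is even in $s$.

Put $h=x-x_*$. The gradients prescribed on the two curves are $-v'(\pm m)(z-q)+O(h^2)$. There is a symmetric matrix having the tangents $(1,\mp m)$ as eigenvectors with eigenvalues $-v'(\pm m)$: the tangents are orthogonal when $m=1$, and the zero matrix works when $m\ge2$.

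Subtract the common value and the quadratic form with this Hessian centered at $q$. The remaining values are $O(h^3)$, and the remaining $y$-derivatives are $O(h^2)$. The two nodes differ by $2mh$. The cubic Hermite formula divides values by at most the cube of this difference, and derivatives by at most its square. So the interpolant for this pair has no pole.

For general $J$, the nodes collide at $x_*$ in disjoint pairs. The polynomials $(P_jP_k)^2$ for these pairs, and $P_k^2$ for the other indices, are monic in $y$. Their pairwise resultants do not vanish at $x_*$. The Chinese remainder theorem, over the ring of rational functions regular at $x_*$, shows that $f_J$ is regular there. Thus $f_J$ is a polynomial.

The denominators in the explicit Hermite formula are products of the node differences $2(j-k)(x-j-k)$. This gives the degree and bit size. The maximum principle on $|x|=3n$ bounds the coefficients. For $f_k+2kA(1)$, use instead the circle $|x-2k-1|=1.7$. There the data are bounded by Lemma 1(a) and the nodes are $3.4$ apart, so Cauchy's estimates give the bound on $V_k$. ∎

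**Lemma 3.** There is an absolute integer constant $L$ such that, for $\eta=1/(4L)$, some rational polynomial $f$ of degree and bit size $n^{O(1)}$ satisfies (2) for all $k$ and is $L$-smooth on $\Omega$.

*Proof.* On $[-\frac14,2n+\frac14]$ take a partition of unity by rational $C^3$ splines, indexed by $0\le k<n$, with $C^3$ norms at most $C$. Choose the $k$-th spline to vanish for $|x-2k-1|>\frac54$. Let $\chi_k(x)$ be its Bernstein polynomial of degree $N$. Then $\sum_k\chi_k=1$.

Derivatives of Bernstein polynomials are binomial averages of scaled finite differences. Hence $\chi_k$ and its first three derivatives are bounded by $C$. By Hoeffding's inequality, they are at most $Ce^{-cN/n^2}$ where $|x-2k-1|\ge\frac32$. Define
$$\psi_k=\chi_k\prod_{j\ne k,k+1}\Big[1-\Big(1-\frac{P_j^2}{25n^4}\Big)^N\Big],\qquad f=f_{\rm all}+\sum_k\psi_k\,(f_k-f_{\rm all}).$$
The factor $f_k-f_{\rm all}$ vanishes to second order on $\Gamma_k$ and $\Gamma_{k+1}$, and $\psi_k$ does so on the other parabolas. Thus $f$ satisfies (2).

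On $\Omega^+$ we have $|P_j|\le3n^2$. On $V_k$ we have $P_j\ge\frac18$ for $j\ne k,k+1$. Treating $V_k$ and its complement separately gives
$$\|\psi_k-\chi_k\|_{C^3(\Omega^+)}\le(nN)^Ce^{-cN/n^4}.$$
Since $f-\sum_k\chi_kf_k=\sum_k(\psi_k-\chi_k)(f_k-f_{\rm all})$, a suitable $N=n^{O(1)}$ makes this difference at most $1$ in $C^3(\Omega^+)$.

At a point of $V_j\cap\Omega^+$, write
$$\sum_k\chi_kf_k=-2jA(1)+\sum_k\chi_k\,\big(f_k+2jA(1)\big).$$
At most two terms have the point in $V_k$. They satisfy $|k-j|\le1$, so Lemma 2 bounds their derivatives by $C$. The other terms contribute at most $1$ for a suitable $N=n^{O(1)}$.

The resulting bound $L$ depends on neither $n$ nor $\eta$. We may therefore now fix $\eta=1/(4L)$. ∎

### 3.2 Exponential Time for a Constant Step Size

Let $G(z)=z-\eta\nabla f(z)$. On $\Omega^+$ this map multiplies distances by factors in $[\frac34,\frac54]$. Direct expansion gives
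$$P_k\circ G=P_k-\eta\Psi_k,\qquad \Psi_k=\partial_yf+(x-2k)\partial_xf-\tfrac\eta2(\partial_xf)^2.$$
Since $\Psi_k$ vanishes on $\Gamma_k$, we have $P_k\circ G=m_kP_k$. Here $1-m_k$ is $\eta$ times the average of $\partial_y\Psi_k$ over the vertical segment to $\Gamma_k$.

For $1\le k<n$, the set
$$W_k=\{|x-2k|\le1.1,\ 0\le P_k\le0.1\}$$
lies in $\Omega$, at distance at least $0.1$ from its boundary. On $W_k$ we have $|\partial_y\Psi_k|\le2L$. So $m_k\in[\frac12,\frac32]$ there, and $m_k$ is $C$-Lipschitz.

The parabolas $\Gamma_k$ and $\Gamma_{k+1}$ cross at the saddle point $q_k=(2k+1,-\frac12)$, where $m_k=1+\eta\lambda$ and $m_{k+1}=1-\eta\lambda$. Hence there are absolute constants $r\le\frac1{20}$ and $a_0,a,b$, with $ab<1$, such that on
$$Q_k=\{0<P_k\le r,\ 0<P_{k+1}\le r\},\qquad 1\le k\le n-2,$$
we have
$$1<a_0\le m_k\le a,\qquad m_{k+1}\le b,\qquad \lambda_{\min}(\nabla^2f)\le-\lambda/2.$$
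Put $\nu=\log(1/b)/\log a>1$.

**Lemma 4.** There is an absolute constant $u_*\in(0,r)$ with the following property. An orbit of $G$ that starts in $Q_k$ with $P_k=u\le u_*$ stays there for at least $\log(r/u)/\log a$ steps. If $k<n-2$, it then reaches $Q_{k+1}$ with $P_{k+1}\le u^{(1+\nu)/2}$. In between, it stays in $W_{k+1}$ and has $|\nabla f|\ge c$.

*Proof.* The orbit leaves $Q_k$ when $P_k$ first exceeds $r$, which gives the first claim. At that moment
$$r<P_k\le\tfrac32r,\qquad 0<w:=P_{k+1}\le r(u/r)^\nu.$$
Since $P_k-P_{k+1}=2(x-2k-1)$, the parameter $s=x-2(k+1)$ lies in $[-1+r/4,0]$ when $u_*$ is small.

Compare with the orbit of the point of $\Gamma_{k+1}$ directly below. The map $s\mapsto s+\eta v(s)$ is injective on $[-1,1]$ and fixes the endpoints, so it preserves this interval. Since $v\ge1-s^2$, the comparison orbit has $s\ge1-r/4$ after a constant number $T_0$ of steps. It still has $s\le1-c$, because its distance to the fixed point $q_{k+1}$ is multiplied by at least $\frac34$ per step. Along these steps $|\nabla f|\ge v(s)\ge c$.

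The true orbit stays within $(5/4)^{T_0}w$ of the comparison orbit. Its value of $P_{k+1}$ stays positive and at most $(3/2)^{T_0}w\le Cu^\nu$. Finally, $P_{k+2}=P_{k+1}+2(1-s)$. All remaining claims follow when $u_*$ is small. ∎

**Theorem 1.** There are absolute constants $L,\varepsilon,c>0$ such that, for every $n\ge6$, some rational polynomial in two variables, of degree and bit size $n^{O(1)}$, is $L$-smooth on $\Omega=[0,2n]\times[-\frac34,\frac14]$ and has the following property. If $z_0$ is uniform on $\Omega$, then with probability at least $c$:

(a) the constant step size $\eta=1/(4L)$ gives $\tau\ge c\,2^{cn}$;

(b) for $0<\sigma\le\frac12$, every sequence of step sizes in $[(1-\sigma)\eta,\eta]$ gives $\tau\ge c\min\{2^{cn},\log(1/\sigma)\}$.

*Proof.* The sets $Q_k\cap\{P_k\le u_*\}$ with $1\le k\le n/2$ are disjoint, and each has area $ru_*/2$. Together they fill a constant fraction of $\Omega$.

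Start in one of them. By Lemma 4, $\log(1/u)$ is multiplied by at least $(1+\nu)/2$ at each saddle point. So the orbit spends at least $c2^{cn}$ steps in $Q_{n-2}$. Until it leaves $Q_{n-2}$, every point within distance $c$ of the orbit lies in $\Omega$ and fails to be $\varepsilon$-second-order stationary, for small constants $c,\varepsilon$. This proves (a).

An orbit with the step sizes in (b) is within $\sigma(5/4)^t$ of the constant-step orbit at time $t$, as long as both stay in $\Omega$. Together with $\tau\ge1$, this proves (b). ∎

### 3.3 Proof of the Main Theorem

We use three classical inequalities and an arithmetic separation bound.

**Lemma 5** (see [2]). Let $p$ be a real polynomial of degree at most $D$, and let $I=[-h,h]$.

(a) (Markov) $\max_I|p'|\le(D^2/h)\max_I|p|$.

(b) If $h\le1$, every coefficient of $p$ has absolute value at most $(3/h)^D\max_I|p|$.

(c) (Remez) If $E\subseteq I$ has measure $|E|>0$, then $\max_I|p|\le(4|I|/|E|)^D\sup_E|p|$.

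**Lemma 6** (special case of [8, Theorem 1]). Let $\xi\in\mathbb R^4$ be an isolated real common zero of four integer polynomials, and let $g$ be an integer polynomial with $g(\xi)\ne0$. Suppose all five have degree at most an even number $d$, and coefficients of absolute value at most $H$, where $H\ge16$. Then $|g(\xi)|\ge(4Hd^4)^{-64d^4}$.

Now let $f$ be any bivariate polynomial of degree at most $D\ge2$ and bit size at most $B$ that is $L$-smooth on $\Omega$. Put
$$F=f/L,\qquad G_a(z)=z-a\nabla F(z),\qquad \gamma=\frac{\varepsilon}{4L},\qquad r=\frac{\gamma^2}{100},\qquad \mu=\frac{\gamma^2r}{20}.$$
Then $\gamma\le\frac14$, and the first three derivatives of $F$ are bounded by $1$ on $\Omega^+$. The normalized step sizes $a_t=L\eta_t$ are independent and uniform on $[\frac{1-\sigma}4,\frac14]$, where $0<\sigma\le\frac12$. On $\Omega^+$, each $G_{a_t}$ multiplies distances by factors in $[\frac34,\frac54]$.

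Call a time $t<\tau$ *fast* if $|\nabla F(z_t)|>\mu$, and *slow* otherwise. Each step decreases $F$ by at least $|\nabla F(z_t)|^2/10$. So the number of fast times is at most
$$N_0=30R/\mu^2=O(R\gamma^{-8}).$$

At a slow time, $\nabla^2F(z_t)$ has an eigenvalue below $-4\gamma$, since $t<\tau$. Call the time *expanding* if the other eigenvalue is at most $2\gamma$. The Jacobian determinant of the step is then at least
$$(1+4a_t\gamma)(1-2a_t\gamma)\ge e^{\gamma/8}.$$
At every time $t<\tau$, it is at least $9/16>e^{-1}$.

Let $\mathcal S$ be the set of critical points within distance $\frac18$ of $\Omega$ at which $\nabla^2F$ has one eigenvalue at most $-\gamma$ and one at least $\gamma$. For $q\in\mathcal S$, let $U_q$ be the closed disc of radius $r$ about $q$. Taylor's formula gives
$$|\nabla F(z)|\ge\tfrac34\gamma|z-q|\qquad\text{for }|z-q|\le\gamma/2.\tag{3}$$
In particular, the discs $U_q$ are disjoint.

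At a slow time that is not expanding, $z_t$ lies in one of these discs. Indeed, the map $z\mapsto z-\nabla^2F(z_t)^{-1}\nabla F(z)$ is $\frac12$-Lipschitz on the disc of radius $\mu/\gamma$ about $z_t$, and moves the center by at most half the radius. Its fixed point belongs to $\mathcal S$.

Near $q\in\mathcal S$ we use orthonormal eigencoordinates $(s,u)$ centered at $q$, with $u$ along the direction of negative curvature. We call the two coordinate lines the *axes* of $q$.

**Lemma 7.** Let $(s,u)$ be the difference of two points of $U_q$, and let $(s',u')$ be the difference of their images under one step.

(a) If $|u|\ge|s|$, then $|u'|\ge e^{\gamma/32}|u|$ and $|u'|\ge|s'|$. If $|u|\le|s|$, then $|s'|\le|s|$.

(b) For fixed step sizes, the set of points that lie in some disc $U_q$ and remain in it for $m$ further steps has area at most $16R^2e^{-\gamma m/32}$.

*Proof.* The difference evolves by $I-a\nabla^2F(q)$, up to an error of at most $ar|(s,u)|\le\frac12a\gamma\max(|s|,|u|)$. Since $a\in[\frac18,\frac14]$, this gives (a).

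By (a), the part of the set in (b) that lies in $U_q$ meets each line parallel to the $u$-axis in a set of diameter at most $2re^{-\gamma m/32}$. Its area is therefore at most $4r^2e^{-\gamma m/32}$. There are at most $(2R/r)^2$ discs. ∎

For a point $z$ and a unit vector $e$, define
$$\theta(z,e)=\max_{|h|\le\gamma/4}\big|\det\big(e,\nabla F(z+he)\big)\big|.$$
Since $F$ is a polynomial, $\theta(z,e)=0$ exactly when the whole line $z+\mathbb Re$ is invariant.

**Lemma 8.** There is $\theta_0\in(0,1)$ with $\log(1/\theta_0)=O(D^5B+D\log(1/\gamma))$ such that the following hold for all $q\in\mathcal S$.

(a) If $z\in U_q$ and $\theta(z,e)\le\theta_0$, then some axis of $q$ is invariant and passes within $r/10$ of $z$.

(b) Every invariant line that meets $U_q$ passes through $q$.

*Proof.* Put $K=15D^2/\gamma^2$. Suppose that $z\in U_q$ and that $\theta=\theta(z,e)$ satisfies $K\theta\le r/10$. For $|h|\le\gamma/4$, Markov's inequality gives
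$$|\det(e,\nabla^2F(z+he)e)|\le4D^2\theta/\gamma\le\gamma/4.$$
Also $|\nabla^2F(z+he)e|\ge0.7\gamma$. So $\phi(h)=F(z+he)$ satisfies $|\phi''|\ge\gamma/2$ on this interval. Since $|\phi'(0)|\le r$, the derivative $\phi'$ vanishes at some $h_0$ with $|h_0|\le\gamma/50$.

At $z'=z+h_0e$ we have $|\nabla F(z')|\le\theta$. By (3), $|z'-q|\le2\theta/\gamma$. The case $\theta=0$ proves (b).

It follows that $|\det(e,\nabla^2F(q)e)|\le6D^2\theta/\gamma$. Let $v$ be the unit eigenvector at $q$ closest to $e$, at angle $\alpha\le\pi/4$. The left side is at least $\gamma\sin2\alpha\ge\gamma\alpha$. Hence $|e-v|\le6D^2\theta/\gamma^2$. Comparing $q+hv$ with $z'+he$, we find that $z$ is within $K\theta$ of the axis $q+\mathbb Rv$, and that
$$\max_{|h|\le\gamma/8}|\det(v,\nabla F(q+hv))|\le\theta+|z'-q|+2|e-v|\le K\theta.\tag{4}$$

Write $f=\hat f/N$ as in the definition of bit size. The Hessian at $q$ is invertible and has distinct eigenvalues. Thus $(q,v)$ is an isolated real solution of
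$$\nabla\hat f(q)=0,\qquad |v|^2=1,\qquad \det(v,\nabla^2\hat f(q)v)=0.$$
Each coefficient of $h\mapsto\det(v,\nabla\hat f(q+hv))$ is an integer polynomial in $(q,v)$, of degree at most $D$ and with coefficients at most $2^{B+O(D)}$. By Lemma 6, its value is zero or at least $2^{-O(D^5B)}$ in absolute value.

Now use Lemma 5(b) and $NL\le2^B/\gamma$. The left side of (4) is zero or at least
$$\beta=2^{-CD^5B}(\gamma/24)^{D+1}.$$
Taking $\theta_0=\min(\beta/2,r/10)/K$ proves (a). ∎

Call a time $t$ *mixing* if it is fast and $\theta(z_t,e_t)>\theta_0$, where $e_t=\nabla F(z_t)/|\nabla F(z_t)|$. A *visit* to $q$ is a maximal interval of times in $[0,\tau)$ during which $z_t\in U_q$, provided that it contains a slow time. Every time $t<\tau$ is fast, is expanding, or belongs to a visit.

The next lemma is deterministic.

**Lemma 9.** At most four visits $[t_1,t_2]$ have $t_1>0$, $t_2+1<\tau$, and neither $t_1$ nor $t_2$ mixing.

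*Proof.* First, each $q$ is visited at most once. At a slow time in $U_q$, (3) gives $|z_t-q|\le\gamma r/10\le r/40$. Hence $|F(z_t)-F(q)|\le\gamma^2r^2/200$. A step that leaves $U_q$ starts at distance at least $4r/5$ from $q$, so it decreases $F$ by more than $\gamma^2r^2/40$. No later slow time can occur in $U_q$.

Next consider a visit as in the statement. Since $z_{t_1-1}$ and $z_{t_2+1}$ lie outside $U_q$, both $z_{t_1}$ and $z_{t_2}$ are at distance at least $3r/4$ from $q$. In particular both times are fast. Apply Lemma 7(a) to the pair $z_t,q$.

- If $|u|\ge|s|$ at time $t_1$, then $|u|>r/2$ throughout the visit, which excludes a slow time. So $|s|>r/2$ at time $t_1$.
- If $|u|<|s|$ at time $t_2$, then this inequality holds throughout the visit, and $|s|$ never increases. Starting from the slow time, we get $|z_{t_2}-q|\le\sqrt2\,r/40$, which is false. So $|u|>r/2$ at time $t_2$.

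Lemma 8(a) at time $t_1$ shows that the axis $\{u=0\}$ is invariant. At time $t_2$ it shows that $\{s=0\}$ is invariant. Call a visited point $q$ with two invariant axes a *corner*. It remains to show that there are at most four corners.

No step from $\Omega$ crosses an invariant line. This is clear if the distance to the line exceeds $\frac14$, the maximum step length. Otherwise the projection onto the line lies in $\Omega^+$, so the normal component of $\nabla F$ is at most the distance to the line. Hence, for each corner $q$, the trajectory up to time $\tau$ lies in one closed quadrant $C_q$ bounded by the axes of $q$.

Every other corner $q'$ also lies in $C_q$. Otherwise an axis of $q$ would miss $q'$ and separate it from an iterate in $U_{q'}$. That axis would meet $U_{q'}$, contrary to Lemma 8(b).

It follows that $q$ is the unique corner maximizing $\langle\xi,\cdot\rangle$ for all unit vectors $\xi$ in an open arc of length $\pi/2$. These arcs are disjoint for different corners, so there are at most four. ∎

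**Lemma 10.** Let $g=\nabla F(z)$ satisfy $|g|>\mu$ and $\theta(z,g/|g|)>\theta_0$. Let $a,b$ be independent and uniform on $[\frac{1-\sigma}4,\frac14]$. For $0<\zeta<1$ put $\omega=\zeta\sigma\mu/32$. Every Borel set $S$ of area at most $\theta_0\omega^{2D+3}$ satisfies
$$\Pr[G_b(G_a(z))\in S]\le3\zeta.$$

*Proof.* The Jacobian determinant of $(a,b)\mapsto G_b(G_a(z))$ is
$$J=\det\big((I-b\nabla^2F(z-ag))g,\ \nabla F(z-ag)\big)=J_0(a)+bJ_1(a),$$
where $J_0(a)=\det(g,\nabla F(z-ag))$. By hypothesis, $\max_{|a|\le1/\mu}|J_0(a)|>\mu\theta_0$.

Put $h=\zeta\sigma/4$, so that a set of step sizes of measure $h$ has probability at most $\zeta$. Put $j_0=\mu\theta_0\omega^D$. By Remez's inequality, $|J_0(a)|>j_0$ except with probability $\zeta$.

Fix such an $a$. If $|J|\le h|J_0|$ for some $b\in[0,\frac14]$, then $|J_1|\ge2|J_0|$. So the set of such $b$ has measure at most $h$. Therefore $|J|>hj_0$ except with probability $2\zeta$.

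By Bézout's theorem, each point has at most $D^2$ preimages at which $J\ne0$. The area formula gives
$$\Pr\big[G_b(G_a(z))\in S,\ |J|>hj_0\big]\le\frac{16D^2\operatorname{area}(S)}{\sigma^2hj_0}\le\zeta.$$
The last step uses $D^2\le\omega^{-D}$ and $\omega^3\le\zeta\sigma^2h\mu/16$. ∎

Fix an integer horizon $T$, a number $\Lambda\ge1$, a starting time $t_0$, and the step sizes from $t_0$ onward. Run the iteration from $z_{t_0}=z\in\Omega$, with the escape time defined for this run. Let $X(t)$ count the expanding times in $[t_0,t)$, and let $Y(t)$ count the other times. Call $z$ *bad for $t_0$* if, at some $t\in[t_0,T]$ before the escape time, either

(i) $\gamma X(t)/8>Y(t)+\Lambda$, or

(ii) $z_t,\dots,z_{t+m}$ lie in one disc $U_q$, where $m=\lceil32(Y(t)+\Lambda)/\gamma\rceil$.

**Lemma 11.** The set of points bad for $t_0$ has area at most $20R^2(T+1)^2e^{-\Lambda}$.

*Proof.* On the set of points that have not escaped by time $t$, the map $z\mapsto z_t$ is injective. Its Jacobian determinant is at least $e^{\gamma X(t)/8-Y(t)}$. Hence the points satisfying (i) at time $t$ have area at most $\pi R^2e^{-\Lambda}$.

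By Lemma 7(b), the points satisfying (ii) at time $t$ with $Y(t)=j$ have area at most $e^j\cdot16R^2e^{-j-\Lambda}$. Sum over $t$ and $j$. ∎

**Theorem 2.** Let $f$ be a rational polynomial in two variables, of degree at most $D\ge2$ and bit size at most $B$, that is $L$-smooth on $\Omega$. Let $z_0$ have a density bounded by $M\ge1$. Let the step sizes be independent of each other and of $z_0$, and uniform on $[(1-\sigma)\eta,\eta]$, where $\eta=1/(4L)$ and $0<\sigma\le\frac12$. Then, for all $\varepsilon,\delta\in(0,1]$, the bound (1) holds with probability at least $1-\delta$.

*Proof.* Put $\zeta=\delta/(6(T+1))$, and define $\Lambda$ by
$$20R^2(T+1)^2e^{-\Lambda}=\min\{\theta_0\omega^{2D+3},\ \delta/(2M)\}.$$
Then
$$\Lambda=O\Big(D^5B+D\log\frac{RTM}{\gamma\sigma\delta}\Big).$$

By Lemma 11, $z_0$ is bad for $0$ with probability at most $\delta/2$. Whether $t$ is mixing depends only on $z_0,\dots,z_t$. The bad set for $t+2$ depends only on $a_{t+2},a_{t+3},\dots$. Conditioning on these variables leaves $a_t,a_{t+1}$ independent and uniform. By Lemma 10, the probability that $t$ is mixing and $z_{t+2}$ is bad for $t+2$ is at most $3\zeta$.

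So with probability at least $1-\delta$, none of these events occurs for $t\le T$. Assume this, and suppose that $\tau>T$.

Delete from $[0,T]$ every mixing time and its successor. Mixing times are fast, so we delete at most $2N_0$ times and leave at most $N_0+1$ intervals. In each remaining interval $I=[t_0,t_*]$, no time is mixing and $z_{t_0}$ is not bad for $t_0$.

By Lemma 9, at most four visits meet $I$ without containing an endpoint of $I$. Thus at most six visits meet $I$. Let $\ell_1,\ell_2,\dots$ be the numbers of times they share with $I$, in order, and put
$$Z_i=N_0+\Lambda+\ell_1+\dots+\ell_i.$$
At the first time $t\in I$ of the $i$-th visit, $Y(t)+\Lambda\le Z_{i-1}$. Since (ii) fails, $\ell_i\le\lceil32Z_{i-1}/\gamma\rceil$, and so $Z_i\le33Z_{i-1}/\gamma$. Therefore
$$Y(t_*)+\Lambda\le(33/\gamma)^6(N_0+\Lambda).$$
Since (i) fails, $X(t_*)\le8(Y(t_*)+\Lambda)/\gamma$. Hence $I$ contains $O(\gamma^{-7}(N_0+\Lambda))$ times. Summing over the intervals gives
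$$T=O\big(R^2\gamma^{-23}+R\gamma^{-15}\Lambda\big).$$
If $T$ is the integer part of the right side of (1), the last expression is $O(T\log C/C)$. This is a contradiction when $C$ is large. ∎

### 3.4 Three Variables and Long Coefficients

Let $d\in\{2,3\}$, $n\ge3$ and $\Omega=[-1,n+1]^d$. Index the standard basis vectors $e_k$ modulo $d$, and put $q_0=0$ and $q_{k+1}=q_k+e_k$. The *$k$-th frame* is
$$z=q_k+se_k+w_1e_{k+1}+\dots+w_{d-1}e_{k+d-1}.$$
The point $(s,w)$ has coordinates $(w,s-1)$ in the next frame.

Fix a smooth function $\varphi$ with $\varphi'<0$ on $(0,1)$, and a smooth symmetric matrix $H(s)$ of order $d-1$, with the following values.

| | $\varphi(s)$ | $H(s)$ for $d=2$ | $H(s)$ for $d=3$ |
|---|---|---|---|
| $s\le\frac14$ | $-\frac12s^2$ | $3$ | $\operatorname{diag}(4,3)$ |
| $s\ge\frac34$ | $-1+\frac32(s-1)^2$ | $-1$ | $\operatorname{diag}(-1,4)$ |

For $d=3$ we also require $H_{12}\ge0$ everywhere and $H_{12}\ge1$ on $[0.4,0.6]$. In the $k$-th frame put
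$$\Phi_k=-k+\varphi(s)+\tfrac12w^\top H(s)w,\qquad \mathcal T_k=\{-\tfrac18\le s\le\tfrac98,\ |w|_\infty\le\tfrac18\}.$$
The functions $\Phi_k$ and $\Phi_{k+1}$ agree on the cube of half-width $\frac14$ about $q_{k+1}$.

**Lemma 12.** For every fixed $\zeta\in(0,1]$ there is a rational polynomial $f_0$ of degree and bit size $n^{O(1)}$ with three properties. It is $C$-smooth on $\Omega$, with $C$ independent of $\zeta$. It is within $\zeta$ of $\Phi_k$ in $C^2(\mathcal T_k)$ for $0\le k<n$. Every axis-parallel line through an integer point of $\Omega$ is invariant.

*Proof.* Choose three smooth functions:

- a bump $b$, equal to $1$ on $[-\frac18,\frac18]$ and supported in $(-\frac14,\frac14)$;
- $\beta(s)$, equal to $b(s)$ for $s\le0$, to $1-b(s-1)$ on $[0,1]$, and to $0$ for $s\ge1$;
- $h$, with $h=0$ on $[-\frac14,\frac14]$ and $h(s+1)=h(s)+1$.

Let $x_1,\dots,x_d$ be the standard coordinates. Writing the $k$-th summand in the $k$-th frame, set
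$$\Phi=-\sum_{i=1}^dh(x_i)+\sum_{k=0}^n\beta(s)\prod_ib(w_i)\cdot\big(h(s)+\varphi(s)+\tfrac12w^\top H(s)w\big).$$
The supports of the summands have bounded overlap, so $\Phi$ is $C$-smooth. On the support of the $k$-th summand, $\sum_ih(x_i)=k+h(s)$. On $\mathcal T_k$, only the cutoffs numbered $k$ and $k+1$ are nonzero, and they sum to $\beta(s)+b(s-1)=1$. Hence $\Phi=\Phi_k$ on $\mathcal T_k$.

After expansion, $\Phi$ is a sum of $O(n)$ products of integer translates of finitely many fixed univariate functions. In the terms containing $H_{12}$, all three factors vanish at every integer. In the other terms, all factors have zero derivative at every integer. For either kind of product, the gradient along an integer grid line is parallel to that line. It therefore suffices to approximate each factor within $c\zeta/n$ in $C^3[-3n,3n]$, keeping its vanishing conditions on that interval.

Bernstein polynomials with rounded samples give an approximant $p$ with any prescribed inverse-polynomial error, and with degree and bit size $n^{O(1)}$. To restore the conditions, use
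$$\varpi(s)=\prod_{m=1}^{144n^2}(1-s^2/m^2)^2.$$
Comparison with the product formula for $(\sin\pi s/\pi s)^2$ bounds $\varpi$ by $C$ within complex distance $1$ of $[-6n,6n]$. Its first three derivatives are therefore bounded on that interval, and so are those of $s\varpi(s)$, by the same comparison. Subtract from $p$ either $\sum_jp(j)\varpi(s-j)$ or $\sum_jp'(j)(s-j)\varpi(s-j)$, summed over the integers $|j|\le3n$. This restores the required zeros and multiplies the error by $O(n)$. ∎

**Theorem 3.** There are absolute constants $L,\varepsilon,c>0$ with the following property. For $d\in\{2,3\}$ and $n\ge3$, there are a rational polynomial in $d$ variables, of degree $n^{O(1)}$ and $L$-smooth on $[-1,n+1]^d$, and a box of initial points of volume at least $c$. From every point of this box, every sequence of step sizes in $(0,1/(4L)]$ gives $\tau\ge c2^n$. The bit size is $n^{O(1)}$ for $d=3$, and $O(2^n)$ for $d=2$.

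*Proof.* Write $a$ for the current step size. We will choose small constants $\zeta$ and then $\rho$. Take $L$ large enough that every step has length at most $0.05$ and $a\|H(s)\|\le\frac14$.

In each frame, a *saddle phase* lasts until $s\ge\frac1{16}$. A *transit phase* then lasts until $s\ge\frac78$. When $\zeta$ and $|w|$ are small, each transit step increases $s$ by between $ca$ and $Ca$. The step sizes of a complete transit therefore sum to a number in $[c,C]$.

*Three variables.* Take $f=f_0$. Invariance of the $s$-axis gives, on $\mathcal T_k$,
$$w'=(I-aH(s))w+O(a\zeta|w|).\tag{5}$$
In the cube $|s|,|w_i|\le\frac18$, invariance of the $w_2$-axis also gives
$$(s',w_1')=\big((1+a)s,\ (1-4a)w_1\big)+O(a\zeta|(s,w_1)|).\tag{6}$$
Let $K\ge1\ge\kappa>0$ be constants, fixed below. Suppose that a saddle phase begins with
$$0<s=s_0\le\rho,\qquad |w_1|\le Ks,\qquad -\tfrac18\le w_2\le-\tfrac1{16}.\tag{7}$$
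If $\zeta$ and $\rho$ are small in terms of $K,\kappa$, then (5) and (6) preserve the inequalities $|w_1|\le Ks$ and $|w_1|\le-\kappa w_2$. At each step, $s$ increases by a factor of at most $e^{1.1a}$, and $|w_2|$ is multiplied by a positive factor of at most $e^{-2.9a}$. So the step sizes of the phase sum to at least $\log(1/(16s_0))/1.1$. At its end, $\xi:=-w_2$ satisfies $0<\xi\le Cs_0^{2.6}$.

During transit, (5) keeps $|w|\le C\xi$. In the coordinates $(w_1,-w_2)$, the matrices $I-aH(s)$ are nonnegative. Their diagonal entries are at least $e^{-Ca}$. Their off-diagonal entries $aH_{12}(s)$ sum to at least $c$ over the phase. So every entry of their product lies in a fixed interval $[c_0,C_0]$ with $c_0>0$.

At the end of transit, $(w_1,-w_2)/\xi$ is the second column of this product, up to an error $O(\kappa+\zeta)$. For small $\kappa$ and $\zeta$, both entries lie in $[c_0/2,2C_0]$. Fix such a $\kappa$, set $K=4C_0/c_0$, and then fix $\zeta$ and $\rho$. Then (7) holds in the next frame, with $s\le Cs_0^{2.6}\le s_0^2$.

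The set (7) in frame $0$ contains a box of constant volume. From it, the saddle phase in frame $n-1$ begins with $s\le\rho^{2^{n-1}}$, and so takes at least $c2^n$ steps.

*Two variables.* Let $w^{(k)}$ be the coordinate $w$ of frame $k$. Let $\rho$ be a small power of $\frac12$, put $\rho_k=\rho^{2^k}$, and take
$$f=f_0-\sum_{k=0}^n\rho_k\,w^{(k)}\varpi(w^{(k)}).$$
This polynomial has bit size $O(2^n)$ and is within $O(\rho)$ of $f_0$ in $C^3(\Omega^+)$. On the line $w^{(k)}=0$, its derivative in $w^{(k)}$ is exactly $-\rho_k$. So for $1\le k<n$,
$$w'=(1-aH(s)+O(a\zeta))\,w+a\rho_k$$
on $\mathcal T_k$, and during the saddle phase
$$s'=(1+a+O(a\zeta))\,s+a\rho_{k-1}.$$

Suppose that the saddle phase begins with $0\le s\le K\rho_{k-1}$ and $-\frac18\le w\le0$. The quantity $s+\rho_{k-1}$ increases by a factor of at most $e^{1.1a}$ per step. So the step sizes of the phase sum to at least $\log(1/(16(K+1)\rho_{k-1}))/1.1$. At its end,
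$$-CK^{2.6}\rho_k^{1.3}\le w\le\rho_k.$$
Transit replaces $w$ by $\alpha w+\alpha'\rho_k$, where $\alpha,\alpha'$ lie in a fixed interval $[c_0,C_0]$ with $0<c_0\le1\le C_0$. With $K=2C_0$ and $\rho$ small, the result lies in $[0,K\rho_k]$. This is the starting condition in the next frame. Starting from the corresponding box in frame $1$, the saddle phase in frame $n-1$ takes at least $c2^n$ steps.

In both cases the Hessian has an eigenvalue below $-\frac12$ during saddle phases, and $|\nabla f|\ge c$ during transit. No iterate in these phases leaves $\Omega$ or is $\varepsilon$-second-order stationary, for a small constant $\varepsilon$. If some phase never ends, then $\tau=\infty$. ∎

## 4 Conclusion

The exponential slowdown of gradient descent in $\mathbb R^2$ occurs for polynomials with short coefficients, but an exponentially small random variation of the step size removes it. In three variables it can survive every choice of step sizes up to $1/(4L)$.

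Theorems 1(b) and 3 show that neither $\log(1/\sigma)$ nor $B$ can be replaced by a smaller power of itself in (1). We have not optimized the exponents of $D$, $R$ and $L/\varepsilon$. As in [5, 12], our examples may have further critical points away from the trajectories considered.

The proof of Theorem 2 uses a fresh step size at each iteration. We do not know whether, for bivariate polynomials, it is enough to draw one step size at random and keep it for the whole run.
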